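# Sharp Missing-Information Thresholds for Paired Conditional Independence Tests with Finitely Many Imputations

Claude

*Autonomous unpublished manuscript*

## Abstract

PAIR-CI (Robinson and Lall, 2026) tests conditional independence on incomplete data by pooling cross-validated loss differences over $M$ imputations. Its size guarantee requires $M\to\infty$ and an imputer that never sees the test variables, and it concerns the imputed covariates rather than the true ones. We prove asymptotic size control for every fixed $M\ge2$ and let the imputer use the test variables. This reaches the null hypothesis of scientific interest when the imputation model is correct. Validity is governed by the largest fraction of missing information $\lambda$. If the within-imputation variance estimate is consistent, the published decision rule is valid at all levels below $1/2$ when $\lambda\le2(M-1)^2/(2M-1)^2$. With Student $t_{M-1}$ critical values it is valid when $\lambda\le8/9$, and for every $\lambda$ once Rubin's coefficient $1+1/M$ is raised to $\sqrt2+1/M$. None of these three constants can be improved. If the folds share one placebo column, joint asymptotic normality suffices for a valid test, without stability, non-degeneracy or a consistent variance estimate. With independent columns, stability alone allows a nominal 5% test to have size 29.5%.

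## 1 Introduction

Constraint-based causal discovery repeatedly tests hypotheses of the form $Z\perp Y\mid X$, often with entries of $X$ missing. Robinson and Lall (2026), henceforth RL, propose to impute $M$ times and compare two predictors of $Z$ on each completed dataset. One receives $Y$ and the other a placebo for $Y$. The cross-validated loss differences are then pooled by Rubin's rules.

Their main result, Theorem 4, states that the pooled variance is too large and that the test has asymptotic size at most $\alpha$ as $M\to\infty$. They identify four gaps:

- The bound is not proved at fixed $M$, although their default is $M=5$.
- The imputer may not use $Y$, although their cached implementation does.
- A non-degeneracy condition excludes learners that eventually ignore an uninformative predictor.
- The placebo must have total-variation error $o(n^{-1/2})$, which is not established for a data-driven placebo.

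We make three contributions.

1. **Sharp validity at fixed $M$, with cached imputation.** We derive the limit law of the statistic and the missing-information thresholds up to which the test is valid (Theorem 3). A matching construction shows that they are sharp (Proposition 4).
2. **Weaker conditions on the learner and the placebo.** We need neither smoothness of the learner in the imputation parameter nor a rate for the placebo error. We verify our conditions for a consistent learner, and for a data-driven permutation placebo with up to three continuous covariates (Proposition 6).
3. **A correction and a finite-sample guarantee.** Stability does not by itself imply RL's conclusion (Proposition 1). With one placebo column shared by the folds, their variance inequality holds in their setting for every sample size, learner and imputer (Proposition 2).

## 2 Background and Related Work

**Rubin's rules.** Robins and Wang (2000) derive the bias of Rubin's (1987) variance for estimating equations. It can have either sign. The closest result to ours is that of Xie and Meng (2017), who show for valid imputation models that doubling the variance, or adding the within- and between-imputation standard errors, is conservative. Our variance inequality refines their Cauchy–Schwarz argument by accounting for the placebo and for $\lambda$.

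**Cross-validation.** Bayle et al. (2020) and Austern and Zhou (2025) prove central limit theorems under stability, which can fail for comparisons of two models (Bayle, Janson and Mackey, 2026). Xu, Zheng and Yang (2026) find non-Gaussian limits for close parametric competitors. Du et al. (2026) bound the worst-case error of the usual standard error. These papers concern complete data.

**Resampled placebos.** Exact conditional resampling underlies the conditional randomization test (Candès et al., 2018). Koyuncu, Gittens and Yener (2022) combine knockoffs with imputation from a known law. Our thresholds arise because the imputation law is estimated. Kim et al. (2022) and Chen, Hore and Barber (2026) bound the error of local permutations.

## 3 Method

**Problem setting.** We observe i.i.d. incomplete rows $O_1,\dots,O_n$. Each consists of a response pattern $R$ and the observed entries of $(X,Y,Z)$. Following RL, the *scientific null* is $Z\perp Y\mid X$, and the *internal null* conditions instead on the completed covariates and $R$.

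**Step 1: Multiple imputation.** For $m=1,\dots,M$, draw a parameter $\psi_m$ and complete the rows independently as $\xi_i^m\sim q_{\psi_m}(\cdot\mid O_i)$. Entries of $Y$ and $Z$ may also be imputed. Let $D^m$ contain the completed rows, a fresh split into $K\ge2$ folds, and any learner seeds. Folds have equal size unless stated otherwise.

**Step 2: Model comparison.** For each fold, train one model with the $Y$ column and one with a placebo column. The placebo is *shared* if all folds of an imputation use the same column. It is *fold-specific* if each fold draws its own independently. Let $\tilde D^m$, with rows $\tilde\xi_i^m$, be $D^m$ with each $Y_i$ replaced by the placebo value used when row $i$ is held out.

**Step 3: Loss comparison.** Let $d_{im}$ be the held-out loss of the placebo model minus that of the full model. Put $\hat\mu_m=n^{-1}\sum_id_{im}$, and let $W_m$ be $n^{-1}$ times the average within-fold sample variance of the $d_{im}$. With a shared placebo,
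$$\hat\mu_m=L(\tilde D^m)-L(D^m),\tag{1}$$
where $L$ is the cross-validated loss.

**Step 4: Pooling.** Let $\hat\mu$ and $B$ be the mean and sample variance of the $\hat\mu_m$, and $\bar W$ the mean of the $W_m$. Define
$$T_{s,\theta}=s\bar W+(\theta+1/M)B,\qquad s\ge0,\quad\theta\ge-1/M.$$
Rubin's variance is $T=T_{1,1}$. PAIR-CI rejects when $t_{\rm CI}=\hat\mu/\sqrt T$ exceeds $t_{\alpha,\nu}$. Its Barnard–Rubin (1999) degrees of freedom satisfy $\nu^{-1}=\hat\gamma^2/(M-1)+\hat\nu_{\rm obs}^{-1}$, where $\hat\gamma=(1+1/M)B/T$ and $\hat\nu_{\rm obs}\sim n(1-\hat\gamma)$.

Throughout, $0<\alpha<1/2$, $\bar\Phi$ is the standard normal upper tail, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. The number of folds is fixed.

## 4 Theoretical Foundations and Guarantees

All proofs are in the appendices.

**Proposition 1 (Miscalibration with fold-specific placebos).** *For every $K\ge2$ there are a null distribution and a learner with the following properties under exact fold-specific placebos. The squared-error loss is bounded. The loss difference has a positive limiting variance and changes by $O(1/n)$, uniformly, when one training row is replaced. Nevertheless,*
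$$\lim_M\lim_nP(t_{\rm CI}>t_{\alpha,\nu})=\bar\Phi\Big(z_\alpha\sqrt{3/(3K-2)}\Big)>\alpha.$$

For $K=10$ and $\alpha=0.05$ the limit is $0.295$. The reason is that Bayle et al. (2020) center at the random test error of the fitted models, whereas RL's proof needs centering at its expectation. The asymptotic linearity in RL's within-imputation lemma is therefore an additional assumption, and we read their theorem as including it.

**Assumptions.** Let $P$ be the actual law of the procedure. Let $P_0$ be the *reference law*, under which all rows are completed using a fixed limiting parameter $\psi^*$.

**(B1) Regular imputer.** The support of $q_\psi$ does not depend on $\psi\in\mathbb R^p$. Near $\psi^*$, $\log q_\psi$ is twice continuously differentiable, with a $P_0$-integrable bound on its Hessian. At $\psi^*$ the score $S$ satisfies $E_0[S\mid O]=0$ and $E_0SS^\top=-E_0\nabla^2\log q_{\psi^*}=I$. An estimator $\hat\psi$ satisfies
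$$\sqrt n(\hat\psi-\psi^*)=\Delta_0+o_P(1),\qquad\Delta_0=n^{-1/2}\sum_i\varphi(O_i),$$
with $E\varphi=0$ and $\operatorname{Var}\varphi=\Lambda$. Given the observed data, the $\eta_m=\sqrt n(\psi_m-\hat\psi)$ are i.i.d., and their law converges weakly in probability to $N(0,\Lambda')$. We write $\Delta_m=n^{-1/2}\sum_iS(\xi_i^m,O_i)$.

**(B2) Valid placebo.** There is a statistic $\mathcal S$ such that, under $P_0$, the expected total-variation distance between the following laws tends to zero: the law from which $\tilde D^m$ is drawn given $D^m$, and the conditional law of $D^m$ given $\mathcal S(D^m)$.

**(B3) Gaussian fluctuations.** Under $P_0$, for some scale $\sigma_n>0$ and function $L=L_n$, equation (1) holds up to $o_P(\sigma_n)$ and $\hat\mu_m/\sigma_n\Rightarrow N(0,2)$. Every subsequential limit of $(\Delta_0,(\hat\mu_m/\sigma_n,\Delta_m)_{m\le M})$ is Gaussian.

The null enters through (B2). The *exact placebo* draws each entry independently from the $P_0$-law of $Y$ given the completed conditioning set. It satisfies (B2) whenever a completed row obeys conditional independence under $P_0$, with $\mathcal S$ equal to everything except the $Y$ column.

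Two numbers summarize the design.

- **Missing information.** We call the design *per-query* if $\Delta_m$ is a function of $\mathcal S(D^m)$, and then set $\lambda=0$. This covers RL's setting, in which the imputer reads only $(X_{\rm obs},R)$ and the conditioning set includes $R$. Otherwise we require proper draws, $\Lambda'=\Lambda$, and set $\lambda=r/(1+r)$, where $r$ is the largest eigenvalue of $\Lambda I$.
- **Captured variance.** Let $w\ge0$ satisfy $W_m/\sigma_n^2\ge w-o_P(1)$ under $P_0$. One can always take $w=0$. A consistent within-imputation variance estimate gives $w=2$.

In RL's setting, the variance inequality needs none of the asymptotic assumptions.

**Proposition 2 (Finite-sample calibration).** *Let $Y$ and $Z$ be observed, with $Z\perp Y\mid(X_{\rm obs},R)$. Use independent runs of any imputer that reads only the $(X_{\rm obs},R)$ columns, any learner with square-integrable losses, and a shared placebo drawn from $P_{Y\mid X_{\rm obs},R}$. Let $\mathcal S$ contain $R$ and all of $D^m$ except the $Y$ column, and put $G=E[L\mid\mathcal S]-L$. For all $n$ and $M\ge2$, we have $E\hat\mu=0$ and*
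$$ET-\operatorname{Var}\hat\mu=E\bar W+2E\operatorname{Var}\{G(D^1)\mid O_1,\dots,O_n\}\ge0.$$
*If $N_-=\#\{m:\hat\mu_m\le0\}$, then $\min\{1,(2N_-+1)/(M+1)\}$ is a valid p-value.*

**Theorem 3 (Valid inference with finitely many imputations).** *Assume (B1)–(B3) and fix $M\ge2$.*

*(i) Every subsequence has a further subsequence along which, under $P$,*
$$(\hat\mu/\sigma_n,\;B/\sigma_n^2)\Rightarrow\big(\sqrt{a+b/M}\,N,\;bV\big),$$
*where $N\sim N(0,1)$ and $V\sim\chi^2_{M-1}/(M-1)$ are independent. For some $v\in[0,1]$ and $q\ge0$,*
$$b=1+v+q,\qquad0\le a\le\big(\sqrt{1-v}+\sqrt q\big)^2,\qquad q\le\lambda(v+q).\tag{2}$$

*(ii) Put $u=sw+\theta$. If*
$$u\ge1\qquad\text{and}\qquad\lambda\le\frac{(u-1)(u+\theta)}{u^2},\tag{3}$$
*then for every $x>0$,*
$$\limsup_nP\big(\hat\mu>x\sqrt{T_{s,\theta}}\big)\le P(t_{M-1}>x).$$
*When $\theta=-1/M$, the right side can be replaced by $\bar\Phi(x)$.*

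*(iii) In particular, each rule below has asymptotic size at most $\alpha$.*

| Rule | Variance | Critical value | $w$ | Valid for |
|---|---|---|---|---|
| A (PAIR-CI) | $T$ | $t_{\alpha,\nu}$ | $2$ | $\lambda\le2(M-1)^2/(2M-1)^2$ |
| B | $T$ | $t_{\alpha,M-1}$ | any | $\lambda\le1-(1+w)^{-2}$, which is $8/9$ at $w=2$ |
| C | $\bar W+(\sqrt2+\frac1M)B$ | $t_{\alpha,M-1}$ | $2$ | all $\lambda$ |
| D | $(\frac2{2-\lambda}+\frac1M)B$ | $t_{\alpha,M-1}$ | any | all $\lambda$ |
| E | $\frac12(1+\frac1M)\bar W$ | $z_\alpha$ | $2$ | $\lambda=0$ |

RL's regime is $\lambda=0$ and $w=2$. There, Rule A gives their size bound at every fixed $M$. Rule E says more: it rejects whenever PAIR-CI does, and its tail bound shows that PAIR-CI has asymptotic size at most $\bar\Phi(z_\alpha\sqrt{2M/(M+1)})$. This is $0.017$ at $M=5$ and $\alpha=0.05$.

**Proof sketch.** Under $P_0$, the real and placebo columns are conditionally i.i.d. Redrawing the placebo therefore puts a full copy of the sampling variance into $B$, whatever the source of that variance. Passing from $P_0$ to $P$ shifts $\hat\mu_m$ linearly in $\psi_m-\psi^*$. The slope is a covariance with the imputation score, so $\lambda$ bounds the variance of the shift. Optimizing over (2) gives (3), and a convexity argument converts the variance bound into a tail bound.

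**Proposition 4 (Sharpness).** *Among models satisfying (B1)–(B3), with a true scientific null, data missing at random, a correct Bayesian imputer and an exact placebo, the following hold.*

*(a) For every $M$ and every $\lambda<1$ above the threshold of Rule A, there is a model with $w=2$ in which the limiting size of PAIR-CI, divided by $\alpha$, diverges as $\alpha\to0$.*

*(b) For every $w>0$ and every $\lambda<1$ above the threshold of Rule B, there is a model in which that rule has limiting size above $\alpha$ for all large $M$. The same holds for Rule C, for some $\lambda$, if $\sqrt2$ is replaced by a smaller non-negative number.*

*(c) Rule D, for each $\lambda\in(0,1)$, and Rule E each have limiting size exactly $\alpha$ in some model, for all $M$ and $\alpha$.*

**Corollary 5 (The scientific null).** *Suppose that $Z\perp Y\mid X$ and that data are missing at random. Impute from the posterior predictive law of a correct regular parametric model, so that (B1) holds with $\Lambda=\Lambda'$ equal to the inverse observed-data information. Use the exact placebo, or that of Proposition 6(b) under its conditions, and assume (B3). Then Theorem 3 applies, with $\lambda$ the usual largest fraction of missing information. If each row is complete with conditional probability at least $\pi$ given its full data, then $\lambda\le1-\pi$.*

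**Scope.** Assumption (B3) is a real restriction. It excludes non-Gaussian limits, such as those of fixed-dimensional least squares, and we do not verify it for Breiman's forests. Proposition 2 covers those learners in the per-query design. We make no claim about RL's nearest-neighbor placebo drawn with replacement, or about the scientific null under a misspecified imputer.

**Theoretical contribution.** The new elements are the constraints (2), the thresholds (3) and their sharpness. The tools are established. Changes of measure for estimated resampling laws appear in Robins, van der Vaart and Ventura (2000). Student calibration from few resamples appears in Lam (2022), and our tail comparison is of the type in Hájek (1962) and Mickey and Brown (1966). The factor 2 in Proposition 2 follows the convex-order argument of Meng (1994).

## 5 Verifying the Assumptions

For a function $f_n$ of one row, put $e_{im}=f_n(\tilde\xi_i^m)-f_n(\xi_i^m)$. Consider two conditions under $P_0$:
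$$\text{(L)}\quad\hat\mu_m=\frac1n\sum_ie_{im}+o_P(\sigma_n),\qquad\qquad\text{(V)}\quad\frac1n\sum_i(d_{im}-e_{im})^2=o_P(n\sigma_n^2).$$
RL's proof uses (L) with a fixed function, together with a consistent variance estimate. On its own, (L) also allows training to affect the loss at first order.

**Proposition 6 (Examples).** *Assume (B1), and let a completed row satisfy $Z\perp Y\mid X$ under $P_0$.*

*(a) Linear statistics. Use the exact placebo. Put $\phi_n=f_n-E_0[f_n\mid X,Z]$ and $\sigma_n^2=E_0\phi_n^2/n>0$, and let $\phi_n^2/E_0\phi_n^2$ be uniformly integrable. Then (L) implies (B3), and adding (V) gives $w=2$.*

*(b) A data-driven placebo. Let $X$ have a bounded density on $[0,1]^d$, $d\le3$. Suppose $\chi^2(P_{Y\mid x}\|P_{Y\mid x'})\le C\|x-x'\|^2$, and likewise for $Z$. In $D^m$, round $X$ to the center $\bar X$ of its grid cube of side $h$, where $nh^d\to\infty$ and $nh^4\to0$. Form a shared placebo by permuting $Y$ uniformly within cubes. Then (B2) holds for every learner.*

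*Let $\bar P$ be the law of a rounded row with $Y$ and $Z$ made independent given $\bar X$. For uniformly bounded $f_n$, put*
$$\phi_n=f_n-\bar E[f_n\mid\bar X,Y]-\bar E[f_n\mid\bar X,Z]+\bar E[f_n\mid\bar X].$$
*If $\bar E\phi_n^2\to\omega^2>0$ and $\sigma_n^2=\omega^2/n$, then (L) implies (B3), and adding (V) gives $w=2$.*

*(c) Local learners. Use a shared exact placebo, i.i.d. uniform fold labels and a bounded loss. Partition the covariate space into cells whose probabilities are uniformly of order $k/n$, with $\log n\le k=o(n^{1/9})$. Fit any deterministic symmetric learner separately in each cell. If $\operatorname{Var}_0(n\hat\mu_1)\gtrsim n/k$, then (B3) holds.*

*This variance bound holds under squared error for the regressogram, which averages $Z$ over training rows with the same cell and candidate value and predicts zero if there are none. It suffices that $Y$ is binary, $Z$ is bounded, and both have conditional variance given $X$ bounded away from zero.*

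The regressogram is consistent when the cell diameters shrink (Györfi et al., 2002, Theorem 4.2). Under the null its limit ignores $Y$, so it falls in the degenerate case that RL exclude.

## 6 Discussion and Conclusion

The placebo protects Rubin's rules against error in the imputation parameter, but only up to a point. For $M=5$ and $w=2$, the published rule is valid at all levels while $\lambda\le32/81$. Changing only its critical value extends this to $8/9$, and Rule C removes the restriction.

When neither $w$ nor $\lambda$ is known, Rule D justifies the variance $(2+1/M)B$. None of these changes requires additional model fits. Each variance in the table is at most $2T$, so each rule has power tending to one whenever $t_{\rm CI}\to\infty$ in probability. Cached imputation with non-Gaussian loss differences remains open.

## Appendix A: Proof of Theorem 3

Write $\mathbf O=(O_1,\dots,O_n)$. Pass to a subsequence along which the vector in (B3) converges, and let $H_m$ be the limit of $\hat\mu_m/\sigma_n$. We keep the symbols $\Delta_0,\Delta_m,\eta_m$ for their limits.

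**Step 1 (A centered representation).** In Steps 1 and 2, work under $P_0$ and replace each $\tilde D^m$ by an exact draw from the conditional law in (B2). This changes the joint law by $o(1)$ in total variation, so the limit is unchanged.

Let $J=\{\operatorname{median}(L\mid\mathcal S)-L\}/\sigma_n$ and $A_n=J(D^1)-J(\tilde D^1)$. Then $A_n\Rightarrow N(0,2)$. The two terms are conditionally i.i.d. with median zero, so $P_0(|J(D^1)|\ge x)\le2P_0(|A_n|\ge x)$. Hence $J(D^1)$ is tight.

For fixed $c$, we have $\limsup_nE_0\min(|A_n|,2c)^4\le12$. Choose $c_n\to\infty$ slowly enough that $E_0\min(|A_n|,2c_n)^4$ stays bounded. Let $J'$ be $J$ clipped to $[-c_n,c_n]$, and put
$$G=J'-E_0[J'\mid\mathcal S],\qquad H_{m,n}=G(D^m)-G(\tilde D^m).$$
By tightness, $H_{m,n}=J(D^m)-J(\tilde D^m)$ with probability tending to one. Its fourth moment is bounded, and $\Delta_0,\Delta_m$ have fixed second moments. All covariances involving $H_{m,n}$ therefore converge to those of the limit.

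**Step 2 (Covariances).** Given the observed and completed data and the other placebos, $G(\tilde D^m)$ has mean zero. Its marginal law is that of $G(D^m)$. Thus $2E_0G(D^m)^2=E_0H_{m,n}^2\to2$.

Given $\mathbf O$, the pairs $(G(D^m),\Delta_m)$ are i.i.d. and $E_0[\Delta_m\mid\mathbf O]=0$. Put $g=E_0[G(D^m)\mid\mathbf O]$. For distinct $m,m'\ge1$, define $v,\gamma,\kappa$ by
$$\begin{aligned}
\operatorname{Cov}(H_m,H_{m'})&=\lim E_0g^2=1-v,\\
\operatorname{Cov}(H_m,\Delta_0)&=\lim E_0[g\Delta_0]=\gamma,\\
\operatorname{Cov}(H_m,\Delta_m)&=\lim E_0[\{G(D^m)-g\}\Delta_m]=\kappa.
\end{aligned}$$
Also $\operatorname{Cov}(H_m,\Delta_{m'})=0$, and $\Delta_0,\dots,\Delta_M$ are uncorrelated. Since $E_0\{G(D^m)-g\}^2\to v$, Cauchy–Schwarz gives
$$\gamma\gamma^\top\preceq(1-v)\Lambda,\qquad\kappa\kappa^\top\preceq vI.$$

Put $q=\kappa^\top\Lambda\kappa$. The first inequality gives $|\kappa^\top\gamma|\le\sqrt{(1-v)q}$. Conjugating the second by $\Lambda^{1/2}$ and comparing largest eigenvalues gives $q\le rv$, which is $q\le\lambda(v+q)$ when $\lambda=r/(1+r)$. In the per-query design, $\Delta_m$ is a function of $\mathcal S(D^m)$, so $\kappa=0$ and $q=0$.

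**Step 3 (Change of measure).** Return to the actual placebo. Extend $P_0$ by drawing the $\psi_m$ as usual and leaving them unused. In the limit, the $\eta_m$ are then i.i.d. $N(0,\Lambda')$ and independent of the vector above.

The laws $P$ and $P_0$ differ only in how the rows are completed. Put $h_m=\Delta_0+\eta_m$. Taylor's theorem and the uniform law of large numbers for the Hessian give
$$\log\frac{dP}{dP_0}=\sum_{m,i}\log\frac{q_{\psi_m}(\xi_i^m\mid O_i)}{q_{\psi^*}(\xi_i^m\mid O_i)}=\sum_m\Big(h_m^\top\Delta_m-\tfrac12h_m^\top Ih_m\Big)+o_{P_0}(1).$$

We use Le Cam's first and third lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). They state that if $(U_n,dP/dP_0)\Rightarrow(U,\mathcal L)$ under $P_0$ and $E\mathcal L=1$, then $P$ is contiguous to $P_0$, and under $P$ the limit law of $U_n$ is $E[1\{U\in\cdot\}\mathcal L]$.

In the limit, condition on $(\Delta_0,\eta_1,\dots,\eta_M)$. The $\Delta_m$ remain i.i.d. $N(0,I)$, so $\mathcal L$ has conditional mean one. Hence the lemmas apply, and tilting by $\mathcal L$ preserves the law of the conditioning variables. Conditionally, the tilt shifts the Gaussian variable $H_m$ by $\kappa^\top h_m$ and preserves covariances. Under $P$, therefore,
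$$(\hat\mu_m/\sigma_n)_m\Rightarrow\big(H_m+\kappa^\top\Delta_0+\kappa^\top\eta_m\big)_m,$$
where the right side is evaluated under the untilted law.

Either $\Lambda'=\Lambda$ or $\kappa=0$. So this centered Gaussian vector has common covariance $a$ and common variance $a+b$, where
$$a=1-v+2\kappa^\top\gamma+q,\qquad b=1+v+q.\tag{4}$$
Its mean and sample variance are independent and have the laws stated in (i). Step 2 gives (2).

**Step 4 (Variance inequality).** Assume (3). For $u>1$, we have $(x+y)^2\le ux^2+uy^2/(u-1)$. Hence
$$a\le u(1-v)+\frac{uq}{u-1}=u-u(v+q)+\frac{u^2q}{u-1}\le u-u(v+q)+\frac{\lambda u^2}{u-1}(v+q).$$
Since $sw+\theta b=u+\theta(v+q)$, it follows that
$$a-(sw+\theta b)\le(v+q)\Big\{\frac{\lambda u^2}{u-1}-(u+\theta)\Big\}.\tag{5}$$
The right side is non-positive by (3). If $u=1$, then $\lambda=q=0$ and $a\le1-v\le1+\theta v=sw+\theta b$. In both cases, with $c=\theta+1/M$,
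$$0<\Sigma:=a+b/M\le sw+cb.$$

**Step 5 (Size).** By contiguity, $\bar W/\sigma_n^2\ge w-o_P(1)$ under $P$. Put $\rho=cb/(sw+cb)\in[0,1]$. Part (i) and Step 4 bound the limit superior of the rejection probability by
$$E\bar\Phi\Big(x\sqrt{(sw+cbV)/\Sigma}\Big)\le E\bar\Phi\big(x\sqrt{1-\rho+\rho V}\big).$$
The function $y\mapsto\bar\Phi(x\sqrt y)$ is convex. The right side is therefore at most $(1-\rho)\bar\Phi(x)+\rho P(t_{M-1}>x)$, and Jensen's inequality gives $\bar\Phi(x)\le P(t_{M-1}>x)$. When $\theta=-1/M$, we have $\rho=0$. The subsequence was arbitrary, so (ii) follows.

For Rule A, take $(s,\theta)=(1,-1/M)$ and use $T\ge\bar W$ and $t_{\alpha,\nu}\ge z_\alpha$. For Rules B–E, take $(s,\theta)$ equal to $(1,1)$, $(1,\sqrt2)$, $(0,2/(2-\lambda))$ and $((1+1/M)/2,-1/M)$, respectively. Substituting in (3) gives (iii). ∎

## Appendix B: Proofs of Propositions 1, 2 and 4 and Corollary 5

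### B.1 A family of examples

Let $X_0,X_1,Y,Z$ be independent. Take $X_0\sim\text{Bernoulli}(1-\lambda)$, let $X_1$ and $Y$ be uniform signs, and let $Z$ be a sign with mean $1/2$. The conditioning set is $(X_0,X_1)$. Only $X_1$ can be missing, and it is missing exactly when $X_0=0$.

Impute from $q_\psi(x_1\mid O)=(1+\psi x_1YZ)/2$, with a uniform prior on $(-1,1)$. This model is correct with $\psi^*=0$. The posterior is a rescaled beta law, and (B1) holds with
$$S=(1-X_0)X_1YZ,\qquad\varphi=\frac{X_0X_1YZ}{1-\lambda},\qquad I=\lambda,\qquad\Lambda=\Lambda'=\frac1{1-\lambda}.$$
Thus $\lambda$ is indeed the fraction of missing information.

For $v\in(0,1)$, put $\phi=c(X_0)X_1YZ$, where $c(1)=\sqrt{(1-v)/(1-\lambda)}$ and $c(0)=\sqrt{v/\lambda}$. When $\lambda=0$, take $v=0$ and $c\equiv1$. In both cases $E\phi^2=1$.

Let $\bar\phi_k$ and $\bar\phi_{-k}$ be the averages of $\phi$ inside and outside fold $k$. For $\tau\ge0$, use the learner
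$$\hat g(x,y)=-\tfrac\tau2c(x_0)x_1y-(1-\tau)\bar\phi_{-k}.$$
Du et al. (2026) use a score of similar form against the corrected resampled t-test. Expanding the square and using $EZ=1/2$, the mean squared error on fold $k$ under $P_0$ is
$$C_k+\tau\bar\phi_k+(1-\tau)\bar\phi_{-k}+O_P(1/n),\tag{6}$$
where $C_k$ depends only on the $X_0$ column and the fold. Moreover, $d_{im}=\tau\{\phi(\tilde\xi_i^m)-\phi(\xi_i^m)\}+O_P(n^{-1/2})$ uniformly in $i$. Hence $nW_m\to2\tau^2$ in probability.

### B.2 Proof of Proposition 1

Take $\lambda=0$ and $\tau=1/(3K-2)$. An independent incomplete covariate that the learner ignores can be added without effect. Boundedness, stability and non-degeneracy follow directly from the form of $\hat g$.

The values of $\phi$ in the real column and in all placebo columns are independent uniform signs. By (6), $\sqrt n\hat\mu_m$ is, up to $o_P(1)$, the sum of a common term of variance 1 and a placebo term. The placebo terms are independent of the common term and of each other, with variance $\tau^2+(1-\tau)^2/(K-1)$.

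Apply the central limit theorem and then let $M\to\infty$. We obtain $\sqrt n\hat\mu\Rightarrow N(0,1)$, $\nu\to\infty$ and
$$nT\to3\tau^2+\frac{(1-\tau)^2}{K-1}=\frac3{3K-2}.\qquad∎$$

### B.3 Proof of Proposition 2

The imputations are independent of the $Y$ column given the $(X_{\rm obs},R,Z)$ columns. Under the stated null, $D^m$ and $\tilde D^m$ are therefore conditionally i.i.d. given $\mathcal S$. Thus $\hat\mu_m=G(D^m)-G(\tilde D^m)$ has mean zero.

Put $a_0=\operatorname{Var}E[G(D^1)\mid\mathbf O]$ and $v_0=E\operatorname{Var}\{G(D^1)\mid\mathbf O\}$. The term $G(\tilde D^m)$ has mean zero given $(\mathbf O,D^m)$ and variance $a_0+v_0$. The $\hat\mu_m$ are i.i.d. given $\mathbf O$. Hence $EB=a_0+2v_0$ and $\operatorname{Var}\hat\mu=a_0+EB/M$, which gives the identity.

By conditional exchangeability, $p=P(\hat\mu_1\le0\mid\mathbf O,D^1)$ satisfies $P(p\le x)\le x$. Given $\mathbf O$, the count $N_-$ is binomial with success probability $E[p\mid\mathbf O]$. For an integer $j\ge0$, let $\Psi(x)=E\{2j+1-\text{Bin}(M,x)\}_+$. This is the Bernstein polynomial of a convex non-increasing sequence, so it is convex and non-increasing. Therefore
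$$(j+1)P(N_-\le j)\le E\Psi(E[p\mid\mathbf O])\le E\Psi(p)\le\int_0^1\Psi\le\frac{(j+1)(2j+1)}{M+1}.$$
The last step uses that a binomial count with a uniform success probability is uniform on $\{0,\dots,M\}$. ∎

### B.4 Proof of Proposition 4

Use the family of B.1 with a shared placebo. Averaging (6) over folds gives (L) with $f_n=\phi$ and $\sigma_n^2=1/n$. So (B3) holds by the central limit theorem, and $\bar W/\sigma_n^2\to w=2\tau^2$.

Direct calculation gives $\gamma=-c(1)$, $\kappa=-\sqrt{\lambda v}$ and $q=\lambda v/(1-\lambda)$. By (4), the upper bounds on $a$ and $q$ in (2) are attained. For $u>1$ and $\lambda\in(0,1)$, choose $v$ so that $\sqrt q=(u-1)\sqrt{1-v}$. Then (5) is an equality.

*(a)* Take $\tau=1$ and $(s,\theta)=(1,-1/M)$. Equality in (5) gives $\Sigma>2$. With $\beta=(1+1/M)b$, the joint limits of $nT$ and $\nu$ are $2+\beta V$ and $(M-1)\{1+2/(\beta V)\}^2$.

Write $z=z_\alpha$. For large $z$, the event $\{\beta V\le2/z^2\}$ has probability at least $c_1z^{-(M-1)}$. On it, $\nu\ge z^4$ and $2+\beta V\le2(1+z^{-2})$. Choose $\delta>0$ with $2(1+\delta)^4<\Sigma$. For $\nu\ge z^4$ and large $z$, the chi-squared Chernoff bound gives
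$$P\{t_\nu>(1+\delta)^2z\}\le\bar\Phi\{(1+\delta)z\}+e^{-c_2z^4}\le\alpha.$$
Thus $t_{\alpha,\nu}\le(1+\delta)^2z$ on this event. Since $N$ and $V$ are independent, the limiting size is at least $c_1z^{-(M-1)}\bar\Phi(c_3z)$ for some $c_3<1$. Its ratio to $\bar\Phi(z)$ diverges.

*(b)* For Rule B, equality in (5) gives $a>w+\theta b$ with $\theta=1$. As $M\to\infty$, the limiting size tends to $\bar\Phi(z_\alpha\sqrt{(w+\theta b)/a})>\alpha$. For $s=1$ and $w=2$, the threshold in (3) is $2(1+\theta)^2/(2+\theta)^2$. This is below one when $0\le\theta<\sqrt2$, so the same argument applies.

*(c)* For Rule D, equality in (5) gives $a=\theta b$, so the statistic converges to $N/\sqrt V\sim t_{M-1}$. For Rule E, take $\lambda=0$ and $\tau=1$. Then $a=b=1$ and the statistic converges to $N$. ∎

### B.5 Proof of Corollary 5

Under missingness at random, $q_{\psi^*}(\cdot\mid O)$ is the true conditional law of the full row. A completed row therefore has the true full-data law under $P_0$. This gives (B2), directly or through Proposition 6(b).

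Let $S_c$ and $I_c$ be the complete-data score and information. Then $S=S_c-E[S_c\mid O]$ and $\Lambda^{-1}=I_c-I$, so $r/(1+r)$ is the largest eigenvalue of $I_c^{-1}I$. Since $S$ vanishes on complete rows, for every $x$,
$$x^\top Ix\le E\big[1\{\text{row incomplete}\}(x^\top S_c)^2\big]\le(1-\pi)x^\top I_cx.\qquad∎$$

## Appendix C: Proof of Proposition 6

### C.1 Linear statistics

Under $P_0$, the vectors $(\varphi(O_i),(e_{im},S(\xi_i^m,O_i))_m)$ are centered and i.i.d. over $i$, and $E_0e_{im}^2=2E_0\phi_n^2$. Uniform integrability gives the Lindeberg condition, and hence (B3). It also shows that each within-fold sample variance of the $e_{im}$, divided by $E_0\phi_n^2$, tends to 2. Condition (V) transfers this to the $d_{im}$.

### C.2 The permutation placebo

**Step 1 (Placebo error).** This step follows the idea of Kim et al. (2022). For $x$ in a cube $A$, put $\alpha_x=dP_{Y\mid x}/dP_{Y\mid A}-1$, and define $\beta_x$ likewise for $Z$. By convexity of $\chi^2$, both have squared $L^2$ norm at most $Cdh^2$.

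Within $A$, the joint law of $(Y,Z)$ has density $1+E[\alpha_X(y)\beta_X(z)\mid X\in A]$ relative to the product of its marginals. By Minkowski's inequality, a rounded row has $\chi^2$ divergence $O(h^4)$ from $\bar P$. The two laws of the whole dataset are therefore $O(\sqrt nh^2)=o(1)$ apart in total variation.

Let $\mathcal S$ record everything except the order of the $Y$ values within cubes. Under $\bar P$, uniform permutation is exactly the conditional law given $\mathcal S$. By the triangle inequality, the error in (B2) is at most twice the distance above.

**Step 2 (Joint normality).** Put $F(D)=n^{-1/2}\sum_i\phi_n(\xi_i)$. Sums of functions of $(\bar X,Y)$ or of $(\bar X,Z)$ are unchanged by the permutation. Hence $n^{-1/2}\sum_ie_{im}=F(\tilde D^m)-F(D^m)$.

Work under $\bar P$ and condition on the cube memberships. Let $n_A$ be the count in cube $A$ and $\omega_A^2=\bar E[\phi_n^2\mid A]$. The cubes contribute independent centered vectors to $(F(D),F(\tilde D))$. Each coordinate has variance $n_A\omega_A^2/n$ and fourth moment $O(n_A^2/n^2)$.

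Because $\phi_n$ is centered in each of $Y$ and $Z$, only fixed points of the permutation contribute to the covariance of the two coordinates. That covariance is thus $\omega_A^2/n$ for a non-empty cube. Now
$$\sum_A\frac{n_A\omega_A^2}n\to_P\omega^2,\qquad\sum_A\frac{\omega_A^2}n=O\Big(\frac1{nh^d}\Big),\qquad E\sum_A\frac{n_A^2}{n^2}=O(n^{-1}+h^d).$$
By Lyapunov's theorem, the pair converges to two independent $N(0,\omega^2)$ variables. Two independent permutations of $D$ give a pair with the same law.

Hoeffding's (1952) criterion states that if the statistics from two independent permutations converge jointly to i.i.d. variables, then the permutation distribution converges in probability to their common law. So the conditional law of $F(\tilde D)$ given $D$ converges to $N(0,\omega^2)$. By Step 1, this also holds in $P_0$-probability.

Under $P_0$, the vector $(\Delta_0,(F(D^m),\Delta_m)_m)$ is a normalized i.i.d. sum satisfying the Lindeberg condition. By Step 1, $F(D^m)$ has mean $O(\sqrt nh^2)$ and variance tending to $\omega^2$. The $M$ permutations are conditionally independent, so (B3) follows.

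**Step 3 (Variance).** Under $\bar P$ and given the memberships, $n^{-1}\sum_ie_{im}^2$ has variance $O(\sum_An_A^2/n^2)$. Its mean is
$$\frac2n\sum_A(n_A-1)_+\,\bar E\big[\operatorname{Var}(f_n\mid\bar X,Z)\mid A\big]\ge\frac2n\sum_A(n_A-1)_+\,\omega_A^2\to_P2\omega^2.$$
The fold means of the $e_{im}$ tend to zero, since $D$ and $\tilde D$ are each i.i.d. samples from $\bar P$. Step 1 and (V) now give $w=2$.

### C.3 Local learners

We use Chatterjee (2008, Theorem 2.5). Let $F$ be a function of $n$ i.i.d. inputs. A symmetric rule assigning a graph to the inputs is an *interaction rule* if the mixed second difference of $F$ in inputs $i,j$ vanishes whenever $\{i,j\}$ is an edge in none of the four configurations involved. Let $\partial_jF$ be the change caused by resampling input $j$. Let $\delta$ be one plus the degree of a fixed vertex in a symmetric extension of the rule to $n+4$ inputs. Then the Wasserstein distance of standardized $F$ from $N(0,1)$ is at most
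$$\frac{C\sqrt n}{\operatorname{Var}F}\big(E\max_j|\partial_jF|^8\big)^{1/4}(E\delta^4)^{1/4}+\frac{\sum_jE|\partial_jF|^3}{2(\operatorname{Var}F)^{3/2}}.$$

**Step 1 (Joint normality).** Let input $i$ collect $O_i$ and its $M$ completions, placebo values and fold labels. These inputs are i.i.d. under $P_0$. Put $\sigma_n^2=\operatorname{Var}_0(\hat\mu_1)/2$, and let $F$ be a fixed linear combination of the vector in (B3). It is centered by exchangeability. By $L^2$ approximation, we may assume that the summands of $\Delta_0,\dots,\Delta_M$ are bounded.

Join two inputs if they share a cell in some imputation. This is an interaction rule, because $n\hat\mu_m$ is a sum of terms that each depend only on the rows in one cell. The same rule on $n+4$ inputs is an extension.

Since $k\ge\log n$, binomial tail bounds show that $\delta$ and the largest cell count have $L^8$ norm $O(k)$. Resampling one input affects at most $2M$ cell terms, and $n\sigma_n\gtrsim\sqrt{n/k}$. Hence $\max_j|\partial_jF|$ has $L^8$ norm $O(k^{3/2}/\sqrt n)$.

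Along a subsequence on which $\operatorname{Var}F$ has a positive limit, Chatterjee's bound is $O(k^{9/2}/\sqrt n)=o(1)$. If $\operatorname{Var}F\to0$, then $F\to_P0$. The Cramér–Wold device gives (B3).

**Step 2 (The regressogram).** Let $U$ be the placebo column. Condition on the $X$, $Y$ and $U$ columns and the fold labels of one imputation. The $Z_i$ are then independent, with variances bounded below, and
$$n\hat\mu_1=Z^\top(Q^U-Q^Y)Z,\qquad Q=(\mathrm{Id}-H)^\top(\mathrm{Id}-H),$$
where $H$ is the corresponding matrix of cross-validated averaging weights. The second-order terms of the Hoeffding decomposition bound the conditional variance below by a constant times $\sum_{i<j}(Q^U_{ij}-Q^Y_{ij})^2$.

Suppose rows $i$ and $j$ share a cell $A$ and a fold, with $Y_i=Y_j$ and $U_i\ne U_j$. Then $Q^U_{ij}=0$ and
$$Q^Y_{ij}=\sum_lH^Y_{li}H^Y_{lj}\ge n'/n_A^2,$$
where $n'$ counts the rows of $A$ in other folds with the same value of $Y$. Each pair has this configuration with probability $\gtrsim k/n$. Given the configuration, $n'\gtrsim k$ and $n_A\lesssim k$ with probability tending to one. Therefore
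$$\operatorname{Var}_0(n\hat\mu_1)\gtrsim n^2\cdot\frac kn\cdot\frac1{k^2}=\frac nk.\qquad∎$$
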